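# Sharp subsample sizes for bootstrapping the largest eigenvalue of high-dimensional sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dette and Rohde asked whether their "$(m,mp/n)$ out of $(n,p)$" bootstrap reproduces the distribution of the largest sample eigenvalue. We give a necessary and sufficient condition on $m=o(n)$ for this to happen at the natural scaling $m^{2/3}$. The setting is that of sub-Gaussian data with a well-conditioned, subcritical covariance matrix and a representative subpopulation. For identity covariance and $p=\lfloor cn\rfloor$, the exact range is $m=o(n^{1/2})$ if $c\ge1$, $m=o(n^{2/3})$ if $1/4\le c<1$, and $m=o(n^{3/4})$ if $c<1/4$. Outside this range, every data-dependent centering fails. Centering by the median over disjoint blocks reduces the range to $m=o(n^{3/5})$ for all $c<1$. The thresholds are caused by ties in the bootstrap sample. The proofs rest on a comparison theorem which converts a repeated observation into an explicit number of new ones, and on a lower bound for the left tail of the bootstrap distribution.

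## 1. Introduction

Consider independent copies $Y_1,\dots,Y_n$ of a centered random vector in $\mathbb R^p$ with covariance matrix $\Sigma_n$, and put
$$\widehat\Sigma_n=\frac1n\sum_{i=1}^nY_iY_i^\top .$$
If $p/n\to c\in(0,\infty)$ and $\Sigma_n$ is subcritical, the largest eigenvalue of $\widehat\Sigma_n$ has Tracy–Widom fluctuations of order $n^{-2/3}$ (El Karoui, 2007; Lee and Schnelli, 2016; Knowles and Yin, 2017). Their scale depends on the unknown population spectrum, which makes resampling attractive. The classical bootstrap, however, is unreliable in this regime (El Karoui and Purdom, 2016).

Dette and Rohde (2024) draw only $m\ll n$ observations with replacement and keep $q=\lfloor mp/n\rfloor$ representative coordinates. They prove consistency for the spectral distribution if $m=o(n)$. For $m=o(\sqrt n)$, they obtain consistency for linear spectral statistics and bounds on the extremal eigenvalues. They close by asking whether the method also captures the distribution of the largest eigenvalue in the absence of spikes, and whether their restrictions on $m$ are needed.

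In this article, we answer the first question for subcritical populations and determine exactly how large $m$ may be. For $\Sigma_n=I_p$, sub-Gaussian entries and $p=\lfloor cn\rfloor$, the bootstrap of the largest eigenvalue with $m\to\infty$, $m=o(n)$ is consistent precisely in the following ranges.

| Aspect ratio | Centering by the block median | Best data-dependent centering |
|---|---|---|
| $c\ge1$ | $m=o(n^{1/2})$ | $m=o(n^{1/2})$ |
| $1/4\le c<1$ | $m=o(n^{3/5})$ | $m=o(n^{2/3})$ |
| $c<1/4$ | $m=o(n^{3/5})$ | $m=o(n^{3/4})$ |

The table is a special case of Theorem 4.2. There, the population enters through a single number $w$, the multiplicity at which a repeated observation undergoes the phase transition of Baik, Ben Arous and Péché (2005). The criterion has no logarithmic gap, and it remains exact when $w$ approaches the critical values $2$ and $3$ at any speed.

Other work on resampling at the spectral edge concerns different procedures. Dörnemann and Lopes (2025) obtain a consistent bootstrap in the subcritical regime by simulating from a fitted Gaussian model. Ding, Hu and Xie (2026) and Xie (2026) study multipliers on the full sample. The former show that multipliers with variance polynomially larger than $n^{-1/3}$ produce Gaussian edge fluctuations. Our barrier $n^{3/4}$ lies at the corresponding scale, since the proportion of ties is then of order $m^{-1/3}$.

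Tracy–Widom limits for weighted sample covariance matrices are known when the weights keep a fixed distance from the transition (Lee and Schnelli, 2016; Fan and Johnstone, 2022; Ding and Yang, 2022). In those models, and away from the critical values, the positive half of our theorem could be derived from these results. Near the transition, Bloemendal et al. (2016) and Bloemendal and Virág (2016) treat a bounded number of spikes, and Péché (2006) allows growing rank for the deformed GUE. The lower bounds for arbitrary centerings are our main contribution. Matching them requires a limit theorem for a growing number of nearly critical weights under a general covariance matrix, which is Theorem 4.1.

## 2. Preliminaries

We write $\lambda_1(A)$ for the largest eigenvalue and $\mu^A$ for the normalized spectral measure of a symmetric matrix $A$. The spectral, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Scalars are identified with multiples of the identity, and $\preceq$ is the Loewner order. The Kolmogorov and bounded Lipschitz metrics are $d_K$ and $d_{BL}$.

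For a positive definite matrix $T$ and a real $N>0$, let $\xi=\xi(T,N)$ be the unique number in $(0,1/\|T\|)$ for which $\Theta=\xi T(I-\xi T)^{-1}$ satisfies $\operatorname{tr}\Theta^2=N$. Define further functions of $(T,N)$ by
$$\kappa=\frac{\operatorname{tr}\Theta}N,\qquad r=\frac{1+\kappa}{\xi},\qquad \sigma=\frac1\xi\Big(1+\frac{\operatorname{tr}\Theta^3}N\Big)^{1/3},\qquad w=1+\frac1\kappa. \tag{2.1}$$
Here $r$ is the upper edge of the associated Marčenko–Pastur law.

*Model assumptions.* Let $Y_i=A_nX_i$ and $\Sigma_n=A_nA_n^\top$. Let $\Pi_n:\mathbb R^p\to\mathbb R^q$ be a deterministic coordinate projection (for random ones, see Remark 4.4), and put $\Gamma=\Pi_n\Sigma_n\Pi_n^\top$. For some fixed $\tau\in(0,1)$ we assume:

- **(A1)** $\tau\preceq\Sigma_n\preceq\tau^{-1}$.
- **(A2)** $p/n\to c\in(0,\infty)$, $m\to\infty$, $m=o(n)$ and $q=\lfloor mp/n\rfloor$.
- **(A3)** The entries of the $X_i$ are iid from a fixed sub-Gaussian law with mean $0$ and variance $1$. Unless this law is Gaussian, $A_n$ has $O(p)$ and $\Pi_nA_n$ has $O(q)$ non-zero columns.
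- **(A4)** $d_{BL}(\mu^\Gamma,\mu^{\Sigma_n})\to0$.
- **(A5)** $\xi(\Sigma_n,n)\|\Sigma_n\|\le1-\tau$.

Assumption (A4) and the column bound for $\Pi_nA_n$ form the Representative Subpopulation Condition of Dette and Rohde, without its remainder term. Assumption (A5) is the subcriticality condition of El Karoui (2007), and it is our formalization of the absence of spikes. Unless stated otherwise, $\xi,\kappa,r,\sigma,w$ are evaluated at $(\Gamma,m)$.

We use two results of Knowles and Yin (2017, Theorem 3.14, Corollary 3.19(i) and Section 11.1). Let $S=\sum_{i\le N}LX_iX_i^\top L^\top$, where both dimensions of $L$ are of order $N$. Suppose that the spectrum of $T=LL^\top$ is bounded away from $0$ and $\infty$, and that $\xi\|T\|$ is bounded away from $1$. The upper edge is then regular in their sense (see also Fan and Johnstone, 2022, Section 2). With parameters evaluated at $(T,N)$,
$$\frac{\lambda_1(S)-Nr}{\sigma N^{1/3}}\Rightarrow F_1, \tag{2.2}$$
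where $F_1$ is the real Tracy–Widom law. Moreover, let $\Re z=Nr$ and $\Im z\asymp N^{1/3}$, and let $B$ be deterministic with bounded norm. For all $\varepsilon,D>0$ and large $N$,
$$\mathbb P\Big(\Big|\operatorname{tr}B(z-S)^{-1}-\frac{\operatorname{tr}B(I-\xi T)^{-1}}{Nr}\Big|>N^{\varepsilon-1/3}\Big)\le N^{-D}. \tag{2.3}$$
This is their anisotropic local law summed over the singular vectors of $B$. The Stieltjes transform appearing there equals $-\xi+O(N^{-1/3})$ at $z/N$. For Gaussian data one may always take $L=T^{1/2}$.

Finally, $F_1$ is continuous and strictly increasing, and by Baik, Buckingham and DiFranco (2008),
$$\log F_1(-x)\sim-x^3/24\qquad(x\to\infty). \tag{2.4}$$

## 3. Ties and the "$(m,mp/n)$ out of $(n,p)$" bootstrap

Put $Z_i=\Pi_nY_i$, and let $W_i$ count how often the index $i$ occurs in $m$ uniform draws with replacement from $\{1,\dots,n\}$. The bootstrap matrix is
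$$\widehat\Sigma_n^*=\frac1m\sum_{i=1}^nW_iZ_iZ_i^\top .$$
A star on $\mathbb P$, $\mathbb E$ or the law $\mathcal L$ indicates conditioning on the data.

**Definition 3.1.** A statistic $\hat a_n=\hat a_n(Y_1,\dots,Y_n)$ is a *valid centering* if
$$d_K\Big[\mathcal L^*\big(m^{2/3}(\lambda_1(\widehat\Sigma_n^*)-\hat a_n)\big),\ \mathcal L\big(n^{2/3}(\lambda_1(\widehat\Sigma_n)-\operatorname{med}\lambda_1(\widehat\Sigma_n))\big)\Big]\longrightarrow_{\mathbb P}0 .$$

The existence of a valid centering is unaffected if the median is replaced by another deterministic sequence. We even allow $\hat a_n$ to depend on $\Sigma_n$.

Two choices are of particular interest. The *bootstrap median* is a median of $\mathcal L^*(\lambda_1(\widehat\Sigma_n^*))$. The *block median* is the analogue of the centering of Dette and Rohde. It is obtained by forming $\min(m,\lfloor n/m\rfloor)$ disjoint blocks of $m$ of the $Z_i$, and taking the median of the largest eigenvalues of their sample covariance matrices.

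About $\nu_j/j!$ observations are drawn exactly $j$ times. We compare this number with the rescaled distance $\Delta_j$ of $j$ from the *critical multiplicity* $w$, where
$$\nu_j=\frac{m^j}{n^{j-1}},\qquad \Delta_j=m^{1/3}(w-j)_+ .$$

**Example 3.2 (Identity matrix).** If $A_n=I_p$, then (A1), (A4) and (A5) hold for every $\Pi_n$, and $w=1+\sqrt{m/q}$.

**Example 3.3 (Toeplitz matrices).** Let the coordinates of $Y_i$ follow a fixed moving average of finite order with strictly positive symbol $f$, and let $\Pi_n$ select consecutive coordinates. The column bounds and (A1) are immediate, and Szegő's theorem gives (A4). Since $\int(\max f-f)^{-2}=\infty$, it also shows that $\xi(\Sigma_n,n)$ stays a fixed distance below $1/\max f$. This gives (A5).

## 4. The range of validity at the spectral edge

### 4.1. Effective sample size

Our first result says that, for the largest eigenvalue, an observation of weight $v<w$ counts as $v(w-1)/(w-v)$ ordinary observations. Put $\mathcal E(N)=N\,r(\Gamma,N)$.

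**Theorem 4.1 (Effective sample size).** *Assume (A1)–(A5), and let $Z_1,Z_2,\dots$ be independent copies of $\Pi_nY_1$. Let*
$$H=\sum_{i\le k_1}Z_iZ_i^\top+\sum_{i\le k}v_iZ_{k_1+i}Z_{k_1+i}^\top ,$$
*where $k_1=m+O(m^{2/3})$, and where $k\ge0$ and the weights $v_i\in[1,w)$ are deterministic, may depend on $n$, and satisfy*
$$\sum_{i\le k}(w-v_i)^{-2}=o(m^{2/3}). \tag{4.1}$$
*Then*
$$\frac{\lambda_1(H)-\mathcal E(N)}{\sigma m^{1/3}}\Rightarrow F_1,\qquad\text{where } N=k_1+\sum_{i\le k}v_i\frac{w-1}{w-v_i}.$$
*Moreover, $G=(\lambda_1(H)+m^{1/3}-H)^{-1}$ satisfies*
$$\|G\|_2+|\operatorname{tr}\Gamma G-1/w|=O_{\mathbb P}(m^{-1/3}). \tag{4.2}$$

The proof replaces each weighted term by a deterministic multiple of $\Gamma$. Changing one weight at a time is an idea of Fan and Johnstone (2022), and compensating a rank-one update by a shift of the Stieltjes transform goes back to barrier arguments such as that of Srivastava and Vershynin (2013). Our replacement estimate, Lemma B.2, holds uniformly over all symmetric matrices. No local law is therefore needed for the intermediate matrices, which is what permits nearly critical weights.

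### 4.2. Largest eigenvalue

**Theorem 4.2 (Largest eigenvalue).** *Assume (A1)–(A5).*

*(a) A valid centering exists if and only if*
$$\frac{m^2}{n}=o(1+\Delta_2^2)\qquad\text{and}\qquad\frac{m^3}{n^2}=o(1+\Delta_3^2). \tag{4.3}$$
*In this case the bootstrap median is valid, and*
$$\sup_x\Big|\mathbb P^*\Big(m^{2/3}\big(\lambda_1(\widehat\Sigma_n^*)-r\big)\le\mathfrak b_n+\sigma x\Big)-F_1(x)\Big|\longrightarrow_{\mathbb P}0,\qquad \mathfrak b_n=\frac1\xi\sum_{j=2}^3\frac{\nu_j}{\max(1,\Delta_j)}. \tag{4.4}$$

*(b) The block median is valid if and only if $m^2/n=o(1+\Delta_2)$.*

If $w$ converges to a limit in $(1,2)$, $(2,3)$ or $(3,\infty)$, we obtain the first, second or third row of the table in the introduction. For $A_n=I_p$ and $p=\lfloor cn\rfloor$ we have $w=1+c^{-1/2}+O(1/m)$, which also settles $c=1$ and $c=1/4$.

The proof of necessity in (a) has three steps.

1. For $m=o(n)$, the bootstrap law is close to its average over the data. A valid centering therefore forces an unconditional Tracy–Widom limit.
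2. Suppose that there are many ties of multiplicity $j$. Splitting $t\sqrt{\nu_j}$ of them into distinct observations costs a factor $e^{-O(t^2)}$ in probability. If (4.3) fails, then for a suitable $j$ the splitting lowers the largest eigenvalue by a multiple of $tm^{-2/3}$. The left tail is thus at least Gaussian, which contradicts (2.4). This use of a perturbation with controlled likelihood ratio is in the spirit of Chatterjee (2019).
3. If the number of critical or supercritical ties stays bounded, the bootstrap law is a Poisson mixture, and (2.4) excludes this as well.

**Remark 4.3 (Intermediate exponents).** Let $A_n=I_p$ and $p=\lfloor n-n^{1-\alpha}\rfloor$ with $0<\alpha<1/6$. Then the block median is valid exactly for $m=o(n^{3(1-\alpha)/5})$. A valid centering exists exactly for $m=o(n^{\min\{2/3,\,3(1-2\alpha)/4\}})$.

**Remark 4.4 (Random projections).** Let $\Pi_n$ be random and independent of the data, with a uniform column bound in (A3) and with (A4) holding in probability. Then Theorem 4.2 holds with $o_{\mathbb P}$ in place of $o$. This follows by conditioning on $(\Pi_n)$ along almost surely convergent subsequences.

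**Remark 4.5 (Sampling without replacement).** Lemma A.4 and its proof remain valid without replacement, as in Politis and Romano (1994). By (2.2), every $m\to\infty$ with $m=o(n)$ then works. The thresholds are therefore due to the ties alone.

## 5. Conclusion

Under (A1)–(A5), the "$(m,mp/n)$ out of $(n,p)$" bootstrap always reproduces the law of the largest eigenvalue for $m=o(\sqrt n)$. This range cannot be enlarged for all populations at once, and for no population does validity extend to $m\asymp n^{3/4}$. Two questions are not addressed here.

1. We have not identified the limit laws when (4.3) fails, nor studied data-dependent scalings.
2. The sub-Gaussian assumption is presumably stronger than necessary.

## Appendix A. Preliminaries and further notation

Throughout, $\eta=m^{1/3}$. The vectors $Z,Z_1,Z_2,\dots$ are independent copies of $\Pi_nY_1$, and $\mathbf Z$ denotes a matrix with such columns. The positive constants $C$ and $\gamma$ may change between lines. All statements remain true along subsequences. We repeatedly use that, for $H\prec E$ and $v>0$,
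$$H+v\mathbf Z\mathbf Z^\top\prec E\iff \lambda_1\big(\mathbf Z^\top(E-H)^{-1}\mathbf Z\big)<1/v. \tag{A.1}$$

### A.1. Edge parameters and quadratic forms

**Lemma A.1.** *Let $N/m\to1$. Then $\xi(\Gamma,N)\|\Gamma\|\le1-\tau/2$ eventually. The values of $\xi,\kappa,\sigma$ at $(\Gamma,N)$ are bounded away from $0$ and $\infty$, and differ by $o(1)$ from those at $(\Sigma_n,n)$. Furthermore,*
$$w(\Gamma,N)=w+O\Big(\frac{|N-m|}m\Big),\qquad\mathcal E(N)=mr+\frac{N-m}\xi+O\Big(\frac{(N-m)^2}m\Big).$$

*Proof.* By (A1) and (A5), $\xi(\Sigma_n,n)\asymp1$. We have $\tau\preceq\Gamma\preceq\|\Sigma_n\|$. For $0\le y\le(1-\tau/2)/\|\Sigma_n\|$ and $l\le3$, the functions $x\mapsto(yx/(1-yx))^l$ are uniformly bounded and Lipschitz on $[0,\|\Sigma_n\|]$. By (A4), their integrals under $\mu^\Gamma$ and $\mu^{\Sigma_n}$ differ by $o(1)$, uniformly in $y$. Since $\partial\log\operatorname{tr}\Theta^2/\partial\log\xi\ge2$, the first two claims follow.

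The same inequality gives $\partial_N\xi=O(1/N)$, and hence $\partial_N\kappa=O(1/N)$. The derivative of $(N+\operatorname{tr}\Theta)/\xi$ in $\xi$ is $(\operatorname{tr}\Theta^2-N)/\xi^2=0$. Thus $\mathcal E'(N)=1/\xi(\Gamma,N)$. ∎

We call a random matrix $G$ *tame* if it satisfies (4.2).

**Lemma A.2.** *Let $G_l=(D_l-H)^{-1}$, $l=1,2$, with $\|D_1-D_2\|=O_{\mathbb P}(\eta)$ and $\|G_2\|=O_{\mathbb P}(1/\eta)$. If $G_1$ is tame, then so is $G_2$.*

*Proof.* The identity $G_2-G_1=G_2(D_1-D_2)G_1$ gives $\|G_2\|_2=O_{\mathbb P}(1/\eta)$. It then gives $|\operatorname{tr}\Gamma(G_2-G_1)|\le O_{\mathbb P}(\eta)\|G_1\|_2\|G_2\|_2$. ∎

**Lemma A.3.** *Let $B$ and $G\succeq0$ be deterministic, with $B$ possibly complex, and let $\mathbf Z$ have $\ell$ columns.*

*(a) For every $l\ge1$, $\mathbb E|Z^\top BZ-\operatorname{tr}\Gamma B|^l\le C_l\|B\|_2^l$.*

*(b) With probability at least $1-2e^{-\ell}$, $\ \|\mathbf Z^\top G\mathbf Z-\operatorname{tr}\Gamma G\|\le C(\sqrt\ell\,\|G\|_2+\ell\|G\|)$.*

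*(c) If $\ell\ge C$, then with probability at least $0.99$, $\ \lambda_1(\mathbf Z^\top G\mathbf Z)\ge\operatorname{tr}\Gamma G+\gamma\ell\|G\|-C\|G\|_2$.*

*Proof.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$|Z^\top BZ-\operatorname{tr}\Gamma B|\le C(\sqrt s\|B\|_2+s\|B\|)$$
with probability at least $1-2e^{-s}$, for real $B$. This implies (a). It also applies to $\mathbf Zy$ for every unit vector $y$, and a union bound over a $1/4$-net of size $9^\ell$ gives (b).

For (c), let $u$ be a unit top eigenvector of $G$, and put $y=\mathbf Z^\top u$ and $U_i=y_iZ_i$. Then
$$y^\top(\mathbf Z^\top G\mathbf Z-\operatorname{tr}\Gamma G)y=\sum_iy_i^2(Z_i^\top GZ_i-\operatorname{tr}\Gamma G)+\sum_{i\ne i'}U_i^\top GU_{i'} .$$
The first sum has $L^1$-norm at most $C\ell\|G\|_2$. The $U_i$ are iid with $\mathbb EU_i=\Gamma u$ and $\mathbb EU_iU_i^\top\preceq C$. Since $G\succeq\|G\|uu^\top$, the second sum has mean at least $\ell(\ell-1)\tau^2\|G\|$. By the variance formula for $U$-statistics, its variance is at most $C(\ell^3\|G\|^2+\ell^2\|G\|_2^2)$. The claim follows from the inequalities of Markov and Chebyshev, after division by $|y|^2$, which lies in $[\tau\ell/2,2\ell/\tau]$ with probability $1-O(1/\ell)$. ∎

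### A.2. The resampling weights

The next argument is the non-adaptive case of the revealment bound of Schramm and Steif (2010).

**Lemma A.4.** *We have $d_K\big[\mathcal L^*(\lambda_1(\widehat\Sigma_n^*)),\mathcal L(\lambda_1(\widehat\Sigma_n^*))\big]\to_{\mathbb P}0$.*

*Proof.* Let $I=(I_1,\dots,I_m)$ be the drawn indices, and let $h_I=h(Z_{I_1},\dots,Z_{I_m})$ with $|h|\le1$. For fixed $I$, let $h_I=\sum_Uh_{I,U}$ be the Hoeffding decomposition in $Z_1,\dots,Z_n$. The term $h_{I,U}$ vanishes unless all indices in $U$ are drawn. For $U\neq\emptyset$ this has probability at most $m/n$. Orthogonality and the Cauchy–Schwarz inequality give
$$\operatorname{Var}(\mathbb E^*h_I)=\sum_{U\ne\emptyset}\mathbb E(\mathbb E^*h_{I,U})^2\le\frac mn\sum_{U\neq\emptyset}\mathbb Eh_{I,U}^2\le\frac mn .$$
Apply this to the open and closed half-lines ending at the $l/L$-quantiles of the unconditional law. We obtain $\mathbb Ed_K\le1/L+2L\sqrt{m/n}$ for every $L$. ∎

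Let $N_j=\#\{i:W_i=j\}$, and call $\mathbf N=(N_j)_{j\ge0}$ the *profile*. For fixed $j$,
$$\mu_j:=\mathbb EN_j=n\binom mjn^{-j}\Big(1-\frac1n\Big)^{m-j}=\frac{\nu_j}{j!}\Big(1+O\Big(\frac1m+\frac mn\Big)\Big). \tag{A.2}$$
A union bound gives $\mathbb P(\max_iW_i\ge j)\le\nu_j/j!$ for all $j\ge1$. If $j\ge2$ and $\mu_j\to\mu<\infty$, then $N_j$ converges in law to the Poisson distribution with mean $\mu$ (Kolchin, Sevast'yanov and Chistyakov, 1978).

Redrawing one index changes $N_j$ by at most $2$. For $j\ge1$, it changes $N_j$ only if the old or the new index occurs at least $j-1$ times among the other draws. This has probability $O((m/n)^{j-1})$. The Efron–Stein inequality therefore yields
$$\operatorname{Var}N_0\le Cm,\qquad\operatorname{Var}N_j\le C\mu_j\quad(j=1,2,3). \tag{A.3}$$
A possible value $\mathbf k$ of $\mathbf N$ is called *$K$-typical* if $|k_0-\mu_0|\le K\sqrt m$ and $|k_j-\mu_j|\le K\sqrt{\mu_j}$ for $j=1,2,3$.

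**Lemma A.5 (Splitting ties).** *Fix $K,t>0$ and $j\in\{2,3\}$, and assume $\nu_j\to\infty$. Put $\ell=\lfloor t\sqrt{\mu_j}\rfloor$. Let $\mathbf k^-$ arise from $\mathbf k$ on replacing $(k_0,k_1,k_j)$ by $(k_0-(j-1)\ell,\ k_1+j\ell,\ k_j-\ell)$. For large $n$ and all $K$-typical $\mathbf k$,*
$$\mathbb P(\mathbf N=\mathbf k^-)\ge\tfrac12e^{-t(K+t)}\,\mathbb P(\mathbf N=\mathbf k).$$

*Proof.* We have $\mathbb P(\mathbf N=\mathbf k)=n!\,m!\,n^{-m}/\prod_{i\ge0}\big(k_i!\,(i!)^{k_i}\big)$. Splitting one tie multiplies this by
$$\frac{j!\,k_j\,k_0(k_0-1)\cdots(k_0-j+2)}{(k_1+1)\cdots(k_1+j)} .$$
Since $\ell=o(\sqrt m)$, the relations $k_i=\mu_i(1+O(m^{-1/2}))$, $i=0,1$, persist during all $\ell$ splittings. The exact formula in (A.2) gives $\mu_1^j/(j!\mu_0^{j-1})=\mu_j(1+O(1/m))$. Each factor is thus at least $(1-(K+t)/\sqrt{\mu_j})(1-O(m^{-1/2}))$. The $\ell$th power of this bound tends to $e^{-t(K+t)}$. ∎

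## Appendix B. Proof of Theorem 4.1

### B.1. The unweighted matrix

We first remove the factor $N^\varepsilon$ from (2.3). Bounds of this kind are known in related settings (Bourgade, Mody and Pain, 2022; Ma, Fan and Misiakiewicz, 2026), and we prove the version that we need.

**Proposition B.1.** *Let $N=m+O(\eta^2)$ be an integer, $S=\sum_{i\le N}Z_iZ_i^\top$ and $z=\mathcal E(N)+\mathrm i\eta$. Then $G=(z-S)^{-1}$ is tame.*

*Proof.* In this proof the parameters (2.1) are evaluated at $(\Gamma,N)$, which changes $1/w$ only by $O(1/\eta)$. Put
$$g=\operatorname{tr}\Gamma G,\qquad\Lambda^2=\mathbb E|g-1/w|^2,\qquad\chi=\Lambda/\eta+\eta^{-2}.$$
Since $\|G\|_2^2\le|\Im g|/(\tau\eta)$, it suffices to prove $\Lambda\le C/\eta$. This will follow from $\Lambda^2\le C\chi$.

Let $G_i$ and $G_{ij}$ be the resolvents with the indicated observations removed, and let $g_i=Z_i^\top G_iZ_i$. The Sherman–Morrison formula and $|\Im g_i|=\eta|G_iZ_i|^2$ give
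$$\|G-G_i\|_1=\frac{|G_iZ_i|^2}{|1-g_i|}\le\frac1\eta. \tag{B.1}$$
The analogous statement holds for $G_i-G_{ij}$. Hence $\mathbb E\|G_i\|_2^4+\mathbb E\|G_{ij}\|_2^4\le C\chi^2$.

Put $\zeta_0=1+\kappa$ and $Q=\Gamma(z/N-\zeta_0\Gamma)^{-1}$. Then $Q=\Theta/\zeta_0+O(\eta^{-2})$ in norm. For $B\in\{I,Q,Q^2,Q^3\}$, let
$$a_i(B)=Z_i^\top G_iBZ_i-\operatorname{tr}\Gamma GB.$$
By (2.3), (B.1) and Lemma A.3(a), there is an event $\Omega$ of probability at least $1-N^{-10}$ on which the traces $\operatorname{tr}\Gamma GB$ are bounded, and on which
$$|g-1/w|,\qquad|a_i(B)|,\qquad|Z_j^\top G_{ij}Z_j-g|$$
are all at most $N^{-1/4}$. As $1-1/w=1/\zeta_0$, the denominators in (B.1) and its analogue are bounded away from zero on $\Omega$. Consequently,
$$\mathbb E\|G-G_i\|_1^2+\mathbb E\|G_i-G_{ij}\|_1^2\le C\chi^2. \tag{B.2}$$
Since $|g|\le CN$ everywhere, we also have $\chi=o(1)$.

*Averaging.* Let $e_i=Z_i^\top G_iBZ_i-\operatorname{tr}\Gamma G_iB$. Let $e_{ij}$ be the same expression with $G_i-G_{ij}$ in place of $G_i$. Then $e_i-e_{ij}$ does not depend on $Z_j$, while $e_i$ and $e_{ij}$ are centered with respect to $Z_i$. Therefore $\mathbb Ee_i\bar e_j=\mathbb Ee_{ij}\bar e_{ji}$ for $i\ne j$.

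By Lemma A.3(a) and (B.2), $\mathbb E|e_i|^2\le C\chi$ and $\mathbb E|e_{ij}|^2\le C\chi^2$. Using $1/N\le C\chi$ and $|a_i(B)-e_i|\le C\|G-G_i\|_1$, we conclude that
$$\mathbb E|a_i(B)|^2\le C\chi,\qquad\mathbb E\Big|\frac1N\sum_ia_i(B)\Big|\le C\chi. \tag{B.3}$$

*The self-consistent equation.* Put $\zeta=1/(1-g)$ and
$$\mathcal R(B)=\frac zN\operatorname{tr}GB-\frac1N\operatorname{tr}B-\zeta\operatorname{tr}\Gamma GB .$$
The identity $(z-S)G=I$ and the Sherman–Morrison formula give
$$\mathcal R(B)=\frac1N\sum_i\Big(\frac{\operatorname{tr}\Gamma GB+a_i(B)}{1-g-a_i(I)}-\frac{\operatorname{tr}\Gamma GB}{1-g}\Big).$$
On $\Omega$, expand to first order in $(a_i(B),a_i(I))$. The coefficients are bounded and do not depend on $i$, and the remainder is quadratic. Thus (B.3) gives $\mathbb E|\mathcal R(B)|1_\Omega\le C\chi$.

Let $d=\zeta-\zeta_0$. On $\Omega$ we have $|d|\asymp|g-1/w|=o(1)$. Note that
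$$(z/N-\zeta\Gamma)(Q+dQ^2+d^2Q^3)=\Gamma(I-d^3Q^3),\qquad g=\frac\kappa{\zeta_0}+\frac d{\zeta_0^2}-\frac{d^2}{\zeta_0^3}+O(|d|^3).$$
Because $\operatorname{tr}\Theta=N\kappa$ and $\operatorname{tr}\Theta^2=N$, it follows that on $\Omega$
$$\mathcal R(Q)+d\,\mathcal R(Q^2)+d^2\mathcal R(Q^3)=-\frac{1+N^{-1}\operatorname{tr}\Theta^3}{\zeta_0^3}\,d^2+O(|d|^3+\eta^{-2}).$$
Hence $\mathbb E|d|^21_\Omega\le C\chi$. The complement of $\Omega$ contributes $O(N^{-8})$ to $\Lambda^2$, so $\Lambda^2\le C\chi$. ∎

### B.2. Replacing one observation

Put $x=\Gamma^{-1/2}Z$, $h=\eta/w$ and $\beta(v)=vw/(w-v)$, so that $1/v=1/w+1/\beta(v)$. For a real symmetric $q\times q$ matrix $M$, let
$$s_M(z)=\operatorname{tr}(z-M)^{-1}-h .$$
Fix $\varepsilon\in(0,1]$ and a smooth, compactly supported $\varphi:\mathbb C\to[0,1]$. We consider the functionals
$$\Phi(M)=\varphi(s_M(\mathrm i\varepsilon))\qquad\text{and}\qquad\Phi(M)=\varphi(s_M(\mathrm i\varepsilon))\,1\{\lambda_1(M)<0\}. \tag{B.4}$$
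For the second one, we require that $\varphi$ vanishes on $\{|\Im s|\ge1/(2\varepsilon)\}$. Then $\varphi(s_M(\mathrm i\varepsilon))\neq0$ implies that $M$ has no eigenvalue in $[-\varepsilon,\varepsilon]$.

**Lemma B.2.** *Let $v\in[1,w)$ and $b=\beta(v)/\eta\le\varepsilon$. For both functionals in (B.4) and every deterministic $M$,*
$$\big|\mathbb E\Phi(M+vxx^\top/\eta)-\Phi(M+b)\big|\le Cb^2,$$
*where $C$ depends only on $\varphi$, $\varepsilon$, $\tau$ and the law of the entries.*

*Proof.* Write $M'=M+vxx^\top/\eta$ and $M''=M+b$. Let $R,R''$ be the resolvents of $M,M''$ at $\mathrm i\varepsilon$, and let $s,s',s''$ be the values of $s_M,s_{M'},s_{M''}$ there.

As in (B.1), $|s'-s|\le1/\varepsilon$. From $R''-R=bRR''$ we get $\|R\|_2\le2\|R''\|_2$, and hence
$$|s''-s|\le2b\|R''\|_2^2\le2|\Im s''|.$$
Both terms in the assertion therefore vanish unless $|s|\le C$. We assume this from now on, so that $\|R\|_2^2=|\Im s|/\varepsilon\le C$.

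The variables $U=x^\top R^2x$ and $V=x^\top Rx-h$ then have bounded second moments. Since $\eta/v=h+1/b$, the increment $D=s'-s$ equals $bU/(1-bV)$. In other words, $D=bU+bVD$. Using $|D|\le1/\varepsilon$, we obtain
$$|D|\le b\big(|U|+|V|/\varepsilon\big),\qquad|D-bU|\le b^2|V|\big(|U|+|V|/\varepsilon\big).$$
Thus $\mathbb E|D|^2\le Cb^2$ and $\mathbb ED=b\operatorname{tr}R^2+O(b^2)$. On the other hand,
$$s''-s=b\operatorname{tr}R^2+b^2\operatorname{tr}R^2R''=b\operatorname{tr}R^2+O(b^2).$$
Taylor's formula now gives $|\mathbb E\varphi(s')-\varphi(s'')|\le Cb^2$, which settles the first functional.

For the second, we show that the indicators may be evaluated at $M$. If $\varphi(s'')\ne0$, then $|\lambda_1(M'')|>\varepsilon\ge b$, so the indicators at $M''$ and $M$ agree.

If $\varphi(s')\ne0$ and the indicators at $M'$ and $M$ differ, then $\lambda_1(M)<0$ and $\lambda_1(M')>\varepsilon$. By (A.1), the matrix $R_1=(\varepsilon-M)^{-1}$ then satisfies $x^\top R_1x-h\ge1/b$. But $\lambda_1(M)<0$ implies
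$$\|R_1\|_2\le\|R\|_2\le C,\qquad|\operatorname{tr}R_1-\operatorname{tr}R|\le2\varepsilon\|R\|_2^2\le C.$$
So $x^\top R_1x-h$ has a bounded second moment, and the event has probability at most $Cb^2$. ∎

### B.3. Remaining part of the proof

Write $\sum_i\beta(v_i)=k'\beta(1)+\rho$ with an integer $k'\ge0$ and $0\le\rho<\beta(1)$. Put
$$H^0=\sum_{i\le k_1+k'}Z_iZ_i^\top+\rho\Gamma .$$
Since $\beta(v_i)\ge\beta(1)\ge1$, condition (4.1) gives
$$k'\beta(1)^2\le\sum_i\beta(v_i)^2=o(\eta^2).$$
Moreover, $|k_1+k'-N|\le1$.

Fix $x_0\in\mathbb R$ and let $E=\mathcal E(N)+\sigma\eta x_0$. Define
$$M=\Gamma^{-1/2}(H-E)\Gamma^{-1/2}/\eta,$$
and define $M^0$ in the same way from $H^0$. In $H$, replace the $k$ weighted terms one at a time by $\beta(v_i)\Gamma$. In $H^0$, replace $k'$ terms one at a time by $\beta(1)\Gamma$. Both procedures end at the same matrix. Applying Lemma B.2 conditionally at each step, we get
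$$\sup_{y\in\mathbb R}\big|\mathbb E\Phi(M-y)-\mathbb E\Phi(M^0-y)\big|\to0 \tag{B.5}$$
for every fixed functional in (B.4).

The matrix $\widetilde G=(E+\mathrm i\eta\Gamma-H)^{-1}$ satisfies
$$\|\widetilde G\|\le\frac1{\tau\eta},\qquad s_M(\mathrm i)=\eta\big(\operatorname{tr}\Gamma\widetilde G-1/w\big),\qquad\tau^2\eta^2\|\widetilde G\|_2^2\le|\Im s_M(\mathrm i)| .$$
So $\widetilde G$ is tame if and only if $s_M(\mathrm i)$ is tight, and likewise for $H^0$. By Proposition B.1 and Lemma A.2, $s_{M^0}(\mathrm i)$ is tight. By (B.5) with $\varepsilon=1$, so is $s_M(\mathrm i)$. Hence $\widetilde G$ is tame.

Now fix $\delta\in(0,1)$, and choose $K$ with $\mathbb P(|s_{M^0}(\mathrm i)|>K)\le\delta$ for large $n$. Comparing the contributions of each eigenvalue shows that, for $\varepsilon\le1$,
$$\int_{-1}^1|\Im s_{M^0}(y+\mathrm i\varepsilon)|\,dy\le C|\Im s_{M^0}(\mathrm i)|,\qquad\sup_{|y|\le1}|s_{M^0}(y+\mathrm i\varepsilon)|\le\frac C\varepsilon|s_{M^0}(\mathrm i)| .$$
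Take $\varepsilon$ small in terms of $K$ and $\delta$. By Markov's inequality and Fubini's theorem, there are deterministic $y_n\in[-\delta,\delta]$ such that, with probability at least $1-2\delta$,
$$s_{M^0}(y_n+\mathrm i\varepsilon)\in\{s:\ |s|\le CK/\varepsilon,\ |\Im s|\le1/(4\varepsilon)\}.$$
Choose $\varphi$ equal to one on this set and admissible for the second functional. Apply (B.5) to that functional and to the difference of the two functionals. This gives lower bounds for the probabilities of $\{\lambda_1(M)<y_n\}$ and of its complement, and hence
$$\big|\mathbb P(\lambda_1(M)<y_n)-\mathbb P(\lambda_1(M^0)<y_n)\big|\le2\delta+o(1).$$

The event $\{\lambda_1(M)<y_n\}=\{H\prec E+y_n\eta\Gamma\}$ lies between the events $\{\lambda_1(H)<E\mp\delta\eta/\tau\}$. The same holds for $H^0$, to which (2.2) applies because $\|\rho\Gamma\|=O(1)$. As $x_0$ and $\delta$ are arbitrary and $F_1$ is continuous, the Tracy–Widom limit follows. In particular $\lambda_1(H)-E=O_{\mathbb P}(\eta)$, and Lemma A.2 applied to $\widetilde G$ gives (4.2). ∎

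## Appendix C. Proof of Theorem 4.2

Put $H^*=m\widehat\Sigma_n^*$. Given $\mathbf N=\mathbf k$, this matrix has the law of $H_{\mathbf k}$, a sum of independent terms containing $k_j$ terms $jZZ^\top$ for each $j\ge1$. Theorem 4.1 holds for every sequence of weights satisfying its hypotheses. It therefore holds uniformly over sets of profiles on which these hypotheses hold uniformly.

### C.1. Sufficiency in part (a)

Assume (4.3). Since $\Delta_2=O(\eta)$, we have $\nu_2=o(\eta^2)$, which is equivalent to $\nu_4\to0$. Passing to a subsequence, we may assume that for each $j\in\{2,3\}$ either $\Delta_j\to\infty$, or $\Delta_j$ is bounded and $\nu_j\to0$. Let $J$ be the set of indices of the first kind. With probability tending to one, all multiplicities above one belong to $J$.

For $j\in J$ we have $N_j(w-j)^{-2}=O_{\mathbb P}(\eta^2\nu_j/\Delta_j^2)=o_{\mathbb P}(\eta^2)$. Thus Theorem 4.1 applies conditionally on $\mathbf N$. By (A.2), (A.3) and $\nu_4\to0$, we have $N_j=\nu_j/j!+O_{\mathbb P}(\sqrt{\nu_j})$. The effective sample size is therefore
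$$N=m+\sum_{j\in J}\frac{j(j-1)N_j}{w-j}=m+\eta\sum_{j\in J}\frac{\nu_j}{\Delta_j}+o_{\mathbb P}(\eta). \tag{C.1}$$
As $N-m=o_{\mathbb P}(\eta^2)$, Lemma A.1 gives $\mathcal E(N)=mr+\eta\mathfrak b_n+o_{\mathbb P}(\eta)$. Together with Lemma A.4, this proves (4.4).

Let $x_{1/2}$ be the median of $F_1$. By (4.4), (2.2) for the full sample, and Lemma A.1, a centering is valid if and only if
$$m^{2/3}(\hat a_n-r)=\mathfrak b_n+\sigma x_{1/2}+o_{\mathbb P}(1). \tag{C.2}$$
By (4.4), the bootstrap median has this property.

### C.2. Necessity in part (a): reduction to four cases

Suppose that a valid centering exists. For each $n$, choose a realization of the data for which the distances in Definition 3.1 and Lemma A.4 are both $o(1)$. This produces real numbers $a_n$ with
$$\frac{\lambda_1(H^*)-a_n}{\sigma\eta}\Rightarrow F_1\quad\text{unconditionally}. \tag{C.3}$$

Suppose also that (4.3) fails, and put $\rho_j=\nu_j/(1+\Delta_j^2)$. Pass to a subsequence along which $\sigma,\nu_2,\nu_3,\nu_4,\rho_2,\rho_3$ converge in $[0,\infty]$ and $\lim(\rho_2+\rho_3)>0$. In each of the following cases we select a multiplicity $j$, and in the first three also a bound $\bar w$.

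- **Case I.** $\lim\nu_4>0$. Put $j=2$. Put $\bar w=10$ if $m\le n^{0.9}$, and $\bar w=\log n$ otherwise.
- **Case II.** $\nu_4\to0$ and $\nu_3\to\infty$. Put $j=\bar w=3$.
- **Case III.** $\nu_3$ is bounded, $\nu_2\to\infty$ and $\lim\rho_2>0$. Put $j=\bar w=2$.
- **Case IV.** None of the above. Put $j=2$ if $\nu_2$ is bounded. Otherwise $\rho_2\to0$, and we put $j=3$.

In Cases I–III we have $\nu_j\to\infty$, and the facts following (A.2) give
$$\liminf\mathbb P(\max_iW_i\le\bar w)>0.$$

In Cases II and III we have $\nu_2=o(\eta^2)$ and $\Delta_j=O(\sqrt{\mu_j})$. The latter is clear if $\lim\rho_j>0$. Otherwise we are in Case II with $\lim\rho_2>0$. Then $\Delta_2=o(\eta)$, so $w\le2+o(1)$ and eventually $\Delta_3=0$.

In Case IV, $\lim\rho_j>0$ and $\nu_j$ is bounded. Hence $\mu_j\to\mu\in(0,\infty)$, $\Delta_j=O(1)$ and $\nu_{j+1}\to0$.

### C.3. A growing number of ties

Let $\mathcal G_K$ be the set of $K$-typical profiles $\mathbf k$ which have no multiplicity above $\bar w$ and satisfy
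$$\mathbb P\big(|\lambda_1(H_{\mathbf k})-a_n|\le K\eta\big)\ge0.99. \tag{C.4}$$
In Cases I–III, by (A.3), (C.3) and Markov's inequality, we can fix $K$ such that $\liminf\mathbb P(\mathbf N\in\mathcal G_K)>0$.

**Proposition C.1.** *In Cases I–III there is a constant $C_0$ with the following property. For every fixed $t\ge1$, all large $n$ and all $\mathbf k\in\mathcal G_K$, the profile $\mathbf k^-$ of Lemma A.5 satisfies*
$$\mathbb P\big(\lambda_1(H_{\mathbf k^-})\le a_n+(C_0-t/C_0)\eta\big)\ge1/2 .$$

The map $\mathbf k\mapsto\mathbf k^-$ is injective. Summing over $\mathcal G_K$, Proposition C.1, Lemma A.5 and (C.3) therefore give
$$F_1\Big(\frac{C_0-t/C_0}{\lim\sigma}\Big)\ge\gamma e^{-t(K+t)}\qquad\text{for all }t\ge1 .$$
This contradicts (2.4) and excludes Cases I–III. In the proof of the proposition, no constant $C$ or $\gamma$ depends on $t$.

*Proof in Case I.* Write $H^-=H_{\mathbf k^-}=H_0+\mathbf Z\mathbf Z^\top$, where $\mathbf Z$ consists of $2\ell$ observations of weight one. Put
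$$V=\mathbf Z\operatorname{diag}(I_\ell,-I_\ell)\mathbf Z^\top.$$
Both $H^-+V$ and $H^--V$ have the law of $H_{\mathbf k}$. Let $u$ and $u_0$ be unit top eigenvectors of $H^-$ and $H_0$. The parallelogram identity gives
$$\max_\pm\lambda_1(H^-\pm V)^2\ge\lambda_1(H^-)^2+|Vu|^2 .$$

Since $\ell=o(m)$, Lemma A.3(b) shows that $\mathbf Z^\top\mathbf Z\succeq\tau q/2$ with probability tending to one. On this event, $|Vu|^2\ge(\tau q/2)|\mathbf Z^\top u|^2$. By the variational principle,
$$|\mathbf Z^\top u|^2\ge\lambda_1(H^-)-\lambda_1(H_0)\ge|\mathbf Z^\top u_0|^2 .$$
As $u_0$ is independent of $\mathbf Z$, the right-hand side exceeds $\tau\ell$ with probability tending to one.

Put $E=a_n+K\eta$. By (C.4), with probability at least $0.97$,
$$\lambda_1(H^-)\le\sqrt{E^2-\gamma m\ell}\le E-\frac{\gamma m\ell}{2E}.$$
All weights are at most $\bar w$, so (2.2) and (C.4) give $0<E\le Cm\bar w$. Finally, $\sqrt{\mu_2}/\eta\asymp\nu_4^{1/6}\ge\gamma\bar w$ by the choice of $\bar w$. The decrease is thus at least $\gamma t\eta$. ∎

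*Proof in Cases II and III.* Write $H=H_{\mathbf k}=H_0+j\mathbf Z\mathbf Z^\top$, where $\mathbf Z$ contains the $k_j$ observations of weight $j$. For $E>\lambda_1(H_0)$, put $G_0(E)=(E-H_0)^{-1}$ and $g_0(E)=\operatorname{tr}\Gamma G_0(E)$.

*Step 1.* We claim that there is a random $E_0$ such that, with probability at least $0.99$,
$$\lambda_1(H_0)<E_0\le\lambda_1(H)+\eta,\qquad\|G_0(E_0)\|_2\le\frac C\eta,\qquad g_0(E_0)\ge\frac1j-\frac{C\sqrt{\mu_j}}\eta. \tag{C.5}$$

If $j=2$, or if $j=3$ and $\rho_2\to0$, then Theorem 4.1 applies to $H_0$. We take $E_0=\lambda_1(H_0)+\eta$ and use (4.2) together with $1/j-1/w\le\Delta_j/\eta$.

It remains to treat $j=3$ with $\lim\rho_2>0$, where $1/w\ge1/2-o(1)$. Write $H_0=S+2\mathbf Z_2\mathbf Z_2^\top$, where $S$ collects the terms of weight one. Define $G_S$ and $g_S$ in analogy with $G_0$ and $g_0$, and let $E_1=\lambda_1(S)+\eta$. By (4.2), $g_S(E_1)\ge1/2-o_{\mathbb P}(1)$, and $|g_S'|=O_{\mathbb P}(\eta^{-2})$ uniformly on $[E_1,\infty)$.

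Let $E_0>\lambda_1(S)$ solve $g_S(E_0)=2/5$. Then $E_0>E_1$ with probability tending to one, and the bound on $g_S'$ gives
$$\|G_S(E_0)\|=O_{\mathbb P}(\eta^{-2}),\qquad\|G_S(E_0)\|_2=O_{\mathbb P}(\eta^{-1}).$$
Since $k_2\to\infty$ and $k_2=o(\eta^2)$, Lemma A.3(b) yields $\|\mathbf Z_2^\top G_S(E_0)\mathbf Z_2\|=2/5+o_{\mathbb P}(1)$. Hence, with probability tending to one,
$$H_0\prec E_0\qquad\text{and}\qquad G_S(E_0)\preceq G_0(E_0)\preceq6\,G_S(E_0).$$
The first column $Z$ of $\mathbf Z$ satisfies $3Z^\top G_S(E_0)Z=6/5+o_{\mathbb P}(1)$. By (A.1), $\lambda_1(H)\ge E_0$ with probability tending to one. As $2/5>1/3$, this proves (C.5).

*Step 2.* Put $E_-=a_n-K\eta$ and $E=a_n+(K+1)\eta$. We work on the intersection of the events in (C.4) and (C.5). There, $E\ge\lambda_1(H)+\eta\ge E_0$, and $|g_0'|\le C\eta^{-2}$ on $[E_0,\infty)$. We claim that, outside a further event of vanishing probability,
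$$g_0(E)\ge\frac1j-\frac{C\sqrt{\mu_j}}\eta. \tag{C.6}$$

If $E_-\le E_0+\sqrt{\mu_j}\,\eta$, this follows from (C.5) and the bound on $g_0'$. Otherwise, $\|G_0(E_-)\|\le1/(\sqrt{\mu_j}\,\eta)$ and $\|G_0(E_-)\|_2\le C/\eta$. Since $\lambda_1(H)\ge E_-$ and $k_j\sim\mu_j$, relation (A.1) and Lemma A.3(b), applied conditionally on $H_0$, give
$$\frac1j\le\lambda_1\big(\mathbf Z^\top G_0(E_-)\mathbf Z\big)\le g_0(E_-)+\frac{C\sqrt{\mu_j}}\eta .$$
The bound on $g_0'$ again yields (C.6).

*Step 3.* Write $H=H'+j\mathbf Z'\mathbf Z'^\top$, where $\mathbf Z'$ consists of $\ell$ columns of $\mathbf Z$, and put $G'=(E-H')^{-1}$. The matrix $G'-G_0(E)$ is positive semidefinite, has rank at most $k_j$, and has norm at most $1/\eta$. By (C.5) and (C.6),
$$\operatorname{tr}\Gamma G'\ge\frac1j-\frac{C\sqrt{\mu_j}}\eta,\qquad\|G'\|_2\le\frac{C\sqrt{\mu_j}}\eta .$$
Apply Lemma A.3(c) conditionally on $H'$, and use (A.1) with $H\prec E$. With overall probability at least $0.96$,
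$$\frac1j>\lambda_1(\mathbf Z'^\top G'\mathbf Z')\ge\frac1j+\gamma\ell\|G'\|-\frac{C\sqrt{\mu_j}}\eta .$$
Thus $\|G'\|\le C/(t\eta)$, that is, $\lambda_1(H')\le E-t\eta/C$.

*Step 4.* The matrix $H^-=H_{\mathbf k^-}$ arises from $H'$ by adding $j\ell$ new observations of weight one. Let $u$ be a unit top eigenvector of $H^-$, chosen as a function of this matrix. Then
$$\lambda_1(H^-)-\lambda_1(H')\le\sum_{i\text{ new}}(u^\top Z_i)^2 .$$
The same sum over all observations of weight one is at most $\lambda_1(H^-)$. These observations are exchangeable, so the right-hand side divided by $\lambda_1(H^-)$ has mean at most $j\ell/k_1$. Since $\lambda_1(H^-)=O_{\mathbb P}(m)$, the increase is $O_{\mathbb P}(\ell)=o_{\mathbb P}(\eta)$. ∎

### C.4. A bounded number of ties

Consider Case IV, and let $H_0$ be the part of $H^*$ with weights below $j$. Theorem 4.1 applies to $H_0$ conditionally on $\mathbf N$. As in (C.1), its effective sample size is deterministic up to $o_{\mathbb P}(\eta)$. Hence there are real numbers $a_n^0$ with
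$$\mathbb P\big(\lambda_1(H_0)\le a_n^0+\sigma\eta x\ \big|\ \mathbf N\big)\longrightarrow_{\mathbb P}F_1(x)\qquad(x\in\mathbb R).$$
Along a subsequence, $(a_n-a_n^0)/(\sigma\eta)\to d\in[-\infty,\infty]$. We always have $H^*\succeq H_0$. Equality holds on an event determined by $\mathbf N$ whose probability tends to $e^{-\mu}$. So (C.3) implies
$$e^{-\mu}F_1(x)\le F_1(x-d)\le F_1(x)\qquad(x\in\mathbb R).$$
It follows that $0\le d<\infty$. Iterating the left inequality gives $F_1(-ld)\ge e^{-l\mu}F_1(0)$ for all $l\in\mathbb N$, and (2.4) forces $d=0$.

The ordered variables $\lambda_1(H_0)\le\lambda_1(H^*)$ thus have the same limit law under the same normalization. Comparing the expectations of the arctangents of the normalized variables shows that
$$\lambda_1(H^*)-\lambda_1(H_0)=o_{\mathbb P}(\eta). \tag{C.7}$$

On the event $\{N_j\ge1\}$, whose probability tends to $1-e^{-\mu}>0$, let $Z$ be the first observation of weight $j$. Let $u$ be a unit top eigenvector of $H_0$. For $\varepsilon\in(0,1]$, put $G_\varepsilon=(\lambda_1(H_0)+\varepsilon\eta-H_0)^{-1}$. Then
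$$G_\varepsilon\succeq G_1+\eta^{-1}(\varepsilon^{-1}-1)uu^\top.$$
By (4.2), Lemma A.3(a) and $\Delta_j=O(1)$,
$$\eta\big(Z^\top G_\varepsilon Z-1/j\big)\ge(\varepsilon^{-1}-1)(u^\top Z)^2-O_{\mathbb P}(1),$$
where the last term does not depend on $\varepsilon$.

By the Paley–Zygmund inequality, $(u^\top Z)^2\ge\tau/2$ with probability bounded away from zero. For a small fixed $\varepsilon$, relation (A.1) therefore gives $\lambda_1(H^*)\ge\lambda_1(H_0)+\varepsilon\eta$ with probability bounded away from zero. This contradicts (C.7) and completes the proof of part (a).

### C.5. Proof of part (b)

The blocks are independent and their number tends to infinity. By (2.2) and the law of large numbers for their empirical distribution function, the block median $\hat a_n$ satisfies
$$m^{2/3}(\hat a_n-r)=\sigma x_{1/2}+o_{\mathbb P}(1).$$
By part (a) and (C.2), it is valid if and only if (4.3) holds and $\mathfrak b_n\to0$. These two conditions imply $\nu_2=o(1+\Delta_2)$.

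Conversely, $\nu_2=o(1+\Delta_2)$ implies $m=o(n^{3/5})$, and hence $\nu_3\to0$. Both (4.3) and $\mathfrak b_n\to0$ follow. ∎
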